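# Trading Memory for Associativity in Cache Emulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The emulation theorem of Sen, Chatterjee and Dumir runs a computation with $I$ steps and $T$ block transfers on a direct-mapped cache in time $O(I+(L+B)T)$, where $L$ is the miss latency and $B$ is the block size. We ask whether the copying term $BT$ can be avoided, and find that the answer depends on the amount of spare main memory. Consider a cache with $m\ge B$ frames and constant associativity $a$, and data of $n\ge mB$ blocks that may be stored in $(1+\varepsilon)n+O(m)$ blocks. Among fully associative caches with at most $m$ frames, the largest that can be emulated online with constant expected slowdown has

$$\Theta\Big(m\cdot\min\{1,\ \varepsilon+1/L+L/B\}^{1/a}\Big)$$

frames. The emulation is randomized and needs a one-time set-up that is linear in the size of the data. The lower bound holds for every encoding of the data. In particular, with no spare memory and $L=\sqrt B$, emulating $\Omega(m)$ frames forces a slowdown of $\Omega(\sqrt B)$. Any fixed fraction of spare memory gives constant slowdown for some $\Omega(m)$ frames, whatever the latency.

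## 1 Introduction

The analysis of cache-efficient algorithms usually assumes that any memory block can occupy any cache frame. Real caches confine each block to a small set of frames. The assumption is justified by emulation: software can copy the blocks in use into a contiguous buffer, where they do not conflict.

Sen, Chatterjee and Dumir [14] made this precise in a model where a step costs 1 and a miss costs $L$. They showed that an algorithm with $I$ steps and $T$ block transfers in the I/O model [1] runs on a direct-mapped cache in time $O(I+(L+B)T)$, using only $m+2$ extra blocks. A fully associative cache would take time $I+LT$. The difference arises because the processor copies a block one word at a time. It disappears for the algorithms that they call *block-efficient*, which work on a constant fraction of every block they fetch.

Many computations are not of this kind. A search inside a block, or a sparse update, touches only a few words. When $L<B$, the hardware fetches such a block faster than the processor can copy it. Leaving the block in place is no remedy, since a conflict can then cost $L$ on every access. This suggests a question. *Is block-efficiency needed, or can limited associativity be overcome for every program at a constant factor in running time?*

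We show that this is decided by a resource that the emulation theorem hardly uses, namely main memory. An emulator has three ways to deal with a conflict. It can suffer the misses. It can copy the block. Or, if memory holds parity blocks, it can compute each requested word from other blocks, without bringing the conflicting block into the cache.

Suppose that memory may grow by a fraction $\varepsilon$, that the associativity $a$ is constant, that $m\ge B$, and that the data occupies at least $mB$ blocks. Then, after a linear set-up and with randomization, the number of frames that can be used as a fully associative cache at constant slowdown is

$$\Theta\Big(m\cdot\min\{1,\ 1/L+L/B+\varepsilon\}^{1/a}\Big).$$

The three terms correspond to the three methods. The lower bound shows that no other method gains more than a constant factor, however it encodes or rearranges the data.

This answers the question in both directions. Within the memory allowance of [14], the term $BT$ is necessary when $L\ge\sqrt B$. With one percent more memory, the term can be removed for every program and every $L$, at the price of a constant factor in cache size.

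Section 2 discusses earlier work. Section 3 defines emulators and gives two constructions. Section 4 proves the lower bound. Section 5 combines these results, and Section 6 states what remains open. A probabilistic calculation is deferred to the appendix.

## 2 Related work

Besides [14], Frigo et al. [4] showed how to maintain an LRU cache in software. They too move whole blocks, and so pay $\Theta(B)$ steps per miss.

Mehlhorn and Sanders [10] avoid copying by placing data at random. They showed that $O(m/B^{1/a})$ sequences can be scanned concurrently with few misses, and gave a corresponding lower bound for that problem. Our first construction is a routine combination of their idea with the copying of [14]. Bender et al. [3] proved that a hashed set-associative LRU cache, unaided by software, needs roughly logarithmic associativity to compete with a fully associative one. None of these lower bounds applies to software that may encode its data.

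Redundancy has been used against contention in other settings. The batch codes of Ishai et al. [6] allow any $k$ items to be decoded while little is read from each of several buckets. Probabilistic batch codes [2, 16] keep several copies of each item and select among them by cuckoo hashing [11]. Sanders, Egner and Korst [13] schedule parallel disks using random placement with duplicates or parity. Jain et al. [7] use parity against bank conflicts in hardware.

Our second construction borrows reads through parity from RAID [12], and the forest and the stash from cuckoo hashing [8, 11]. The new point in its analysis is that decoding one block occupies many frames and so causes further conflicts. We show that this cascade stays small at a redundancy that is optimal up to a constant factor.

Our lower bound is an incompressibility argument [9]. Its first step, which sets aside the redundant part of memory, is in the spirit of the rate bound for locally recoverable codes [5]. We know of no earlier superconstant lower bound on the time to emulate an ideal cache that allows both full knowledge of a single-level cache and arbitrary encodings.

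## 3 Emulation in the cache model

Memory consists of blocks of $B$ words. A word has $w$ bits and can hold any address. The cache has $s$ sets of $a$ frames each, so it has $m=as$ frames. Block $u$ belongs to set $u\bmod s$, and each set uses LRU replacement. A step costs 1 and a miss costs a further $L$, where $L\ge1$ is an integer. The processor has $O(1)$ registers and can draw random words. The associativity $a$ is fixed, and hidden constants may depend on it.

A *program* works on $n$ blocks, and **we assume $n\ge mB$ throughout**. It takes $I$ steps and incurs $T$ misses on an *ideal cache* of $k$ frames, which is fully associative, optimally managed and initially empty. We write $\rho=k/m$.

An *emulator* may first rearrange the $n$ blocks. It then receives the program's reads and writes one at a time, and must answer each read correctly before it sees the next request. As the answers are always correct, the requests do not depend on the emulator's coins. We use two measures.

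- The emulator has *redundancy* $\varepsilon\in[0,1]$ if it uses only the first $(1+\varepsilon)n+O(m)$ blocks of memory. The constant in $O(m)$ is fixed once and for all.
- It has *slowdown* $\sigma\ge1$ if its expected time is at most $\sigma(I+LT)+t_0$ for every program and input. The *set-up term* $t_0$ may not depend on the program or the input.

**Remark.** This covers I/O algorithms that use their transfers for paging. If transfers are used to relocate data, and the output must physically appear in its new place, then $BT$ steps can be necessary for a reason unrelated to associativity.

### 3.1 Bookkeeping

Both constructions divide the requests greedily into *phases*, each touching at most $2k$ blocks, as in the analysis of paging [15]. The ideal cache misses at least $k$ times in every phase but the last. So there are at most $T/k+1$ phases.

Both keep their records in a *workspace* of $W=O(k)$ consecutive blocks. We take $\rho$ small enough that $W\le s/2$, so these blocks lie in distinct sets. Records are found by universal hashing in $O(1)$ expected steps, and are cleared after each phase.

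To count misses, we let the emulator grant and revoke *licences*, with at most $a$ licensed blocks in a set at any time. Workspace blocks are always licensed. A *stray visit* is a run of accesses to one unlicensed block, with no access to another block of its set in between. An *event* is a grant or a stray visit.

**Lemma 1.** *The number of misses is at most $a+1$ times the number of events.*

*Proof.* Consider one set. It is not accessed before its first event, and a stray visit causes at most one miss. After an event and before the next, at most $a$ distinct blocks of the set are accessed, so LRU misses at most $a$ times. ∎

Moving $d\le B$ words between a block $u$ and a record in the workspace takes $O(d+1)$ steps and $O(1)$ events. If the record shares a set with $u$, we pass the words through a spare area of the workspace, as in [14]. That area does not meet the set of $u$, because a set contains at most one workspace block.

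### 3.2 Emulating without redundancy

**Theorem 2.** *There is a constant $c>0$ such that, for $k\le cm$, there is an emulator with redundancy $0$, set-up term $O(n(B+L))$ and slowdown*

$$O\big(1+\rho^a\min\{L,\ B/L\}\big).$$

*Proof.* Divide the data into rows of $s$ consecutive blocks, and rotate row $r$ by $f(r)$ positions. Here $f$ is a random polynomial of degree at most $a$ over a prime field with at least $n$ elements, reduced modulo $s$. Blocks of one row lie in different sets. Any $a+1$ blocks from different rows lie in independent sets, and each falls in a given set with probability at most $2/s$.

On its first request in a phase, a block receives a licence if its set has one left. Otherwise the block is *crowded*. A crowded block shares its set either with $a$ other requested blocks, or with $a-1$ of them and a workspace block. So a given block is crowded with probability at most

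$$(4k/s)^a+(2W/s)(4k/s)^{a-1}=O(\rho^a).$$

If $L\le B/L$, we serve crowded blocks by stray visits. By Lemma 1, the expected time is $O(I+LT+\rho^aLI)$. Otherwise we copy each crowded block into the workspace, and copy it back at the end of the phase. The expected time is then $O(I+LT+\rho^aBT)$. In both cases the rotations, and the overhead of the last phase, are covered by the set-up term. ∎

### 3.3 Emulating with parity blocks

**Theorem 3 (Coded Emulation Theorem).** *There is a constant $c>0$ with the following property. For every integer $\gamma$ with $2\le\gamma\le\min\{k,B\}$ and $\gamma\rho^a\le c$, there is an emulator with redundancy $O(1/\gamma)$ and expected time*

$$O(I+LT+BT/k),$$

*apart from a set-up term $O(n(B+L))$. Its slowdown is $O(1)$ if $k\ge B/L$.*

*Proof.* We describe the layout and the service of a phase, and then bound the cost.

*Layout.* Divide the data into runs of $\gamma-1$ blocks, padding with zeros. Add to each run a parity block, equal to the bitwise XOR of the run, and call the $\gamma$ blocks a *group*. Any block of a group is the XOR of the others.

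If $a\ge2$, all sets are *usable*. If $a=1$, only the sets without a workspace block are usable. Take the fewest rows of $s$ blocks whose usable positions can hold all the groups. Assign the data and parity blocks to these positions by a uniformly random injection, and store the injection in a table.

The parity blocks and the table take $O(n/\gamma+n/B+m)$ blocks. For $a=1$, the unused positions are a fraction $W/s=O(\rho)=O(1/\gamma)$ of the rows. Hence the redundancy is $O(1/\gamma)$. The layout is built in time $O(n(B+L))$, by shuffling the table and then moving blocks along the cycles of the resulting permutation.

*Writes.* The coded data is not changed during a phase. Each requested block has a buffer of $O(B)$ words in the workspace, with a list of the offsets written so far. Writes go to the buffer, and reads consult it first. At the end of the phase, a block with $d$ written words is brought up to date, together with its parity block, in $O(d+1)$ steps and $O(1)$ events. It remains to read words of the unchanged data.

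*Activation.* To *activate* a block is to look up its position and make a record for it. A block is activated at most once per phase, either because it is requested or because its group is *opened*. Opening a group puts all its inactive blocks in a queue. These are activated one by one before the current request is served.

We regard the workspace blocks as activated first. In each set, the first $a-1$ activated blocks keep a licence for the whole phase. The $a$th is the *anchor* of the set, and initially holds the last licence. Every later arrival is a *collision*. A collision never has a workspace block as its anchor.

We maintain a bipartite forest $F$, initially without edges, whose vertices are the groups and the sets. An edge is a block, joining its group to its set. Let $J=\lceil k/\gamma\rceil$. Suppose that $z$ is a collision in a set with anchor $z'$.

1. If the groups of $z$ and $z'$ lie in the same tree of $F$, or if the phase has already had $J$ collisions, then $z$ is *stashed*, that is, copied into the workspace.
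2. Otherwise, add the edge $z$, add the edge $z'$ if it is absent, and open both groups if they are not yet open.

If the edge $z'$ is absent, its set is an isolated vertex. So rule 2 keeps $F$ a forest. A set has degree zero or at least two, and a group is open exactly when it has an edge. At most $2J$ groups are opened, so at most $2k+2J\gamma\le6k$ data and parity blocks are activated. All records and stashed copies therefore fit in $O(k)$ blocks.

*Reads.* After applying rule 2, traverse the merged tree, label its groups, and root it at any group. Each set in the tree gives its last licence to the edge leading to its parent. The only edges left without a licence are those from a group to its parent. Call these blocks *missing*.

A group has at most one missing block. If it has one, then the group is open, and each of its other blocks is licensed or stashed. So a word of a missing block is computed by XOR in $O(\gamma)$ steps, with no event. A word of any other active block is read in $O(1)$ steps.

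*Cost.* We use the following lemma, proved in Appendix A.

**Lemma 4.** *If $c$ is small enough, then in every phase:*

1. *a given block is ever missing with probability $O(1/\gamma)$;*
2. *the expected sum of $v^2$ over the final trees of $F$ with $v\ge2$ groups is $O(k)$;*
3. *the expected number of stashed blocks is $O(1)$.*

By part 1, a read takes $O(1)$ expected steps. A final tree with $v$ groups was formed by $v-1$ merges, each taking $O(v)$ steps and events. By part 2, all merges take $O(k)$ expected steps and events. Activations cost $O(k)$ steps and events, and stashing costs $O(B+L)$ expected time by part 3. By Lemma 1, a phase with $I'$ requests takes expected time $O(I'+kL+B)$. Summing over the phases proves the theorem. ∎

## 4 A lower bound for every emulator

The hard program repeatedly chooses about $k$ random blocks and reads $L$ random words from each. A fast emulator has too little time to copy these blocks, and must answer most reads without a miss. Its cache must therefore contain memory blocks that almost determine the chosen data. We first show that this requires redundancy.

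### 4.1 A bound on encodings

Let $K(\cdot\mid\cdot)$ denote prefix Kolmogorov complexity, **measured in blocks**, that is, in units of $Bw$ bits. Thus $O(1)$ words cost $O(1/B)$. All complexities may carry a common fixed condition, which includes the parameters.

We use three standard facts [9]. Descriptions can be concatenated, at a cost of $O(1)$ bits each. Fewer than $2^j$ strings have descriptions shorter than $j$ bits. Finally, symmetry of information gives

$$K(\alpha\mid\zeta)+K(\alpha'\mid\alpha,\zeta)\le K(\alpha,\alpha'\mid\zeta)+O(1/B)\tag{1}$$

for any $\zeta$ and any strings $\alpha,\alpha'$ of $O(m)$ blocks. The error in (1) is logarithmic in the lengths of $\alpha$ and $\alpha'$, and so is $O(w)$ bits.

For a string $y$ of blocks and a set or tuple $V$ of indices, $y_V$ denotes the list of these indices with their contents. It can be written down at cost $|V|+O((|V|+1)/B)$. A *random batch* $Q=(Q_0,\dots,Q_a)$ consists of $a+1$ independent, uniformly random $h$-tuples of distinct indices of data blocks, where $1\le h\le s$.

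**Lemma 5.** *Let $x$ have $n$ blocks and let $y$ have $S\le(1+\varepsilon)n+O(m)$ blocks. Suppose that $K(x)\ge n-O(m)$ and $K(x\mid y)=O(1/B)$. Let $Q$ be a random batch. Let $U$ be a random set of blocks of $y$, depending arbitrarily on $Q$, with at most $a$ blocks in each cache set. If $\mathbb E\,K(x_Q\mid y_U)\le\ell$ and $\mu\ge\max\{h,\mathbb E|U|\}$, then*

$$\ell+(\varepsilon+1/B)\,\mu=\Omega(h^{a+1}/s^a).$$

*Proof.* Put $\eta=C(\varepsilon+1/B)$ for a large constant $C$. If $\eta\ge1/2$, the claim follows from $\mu\ge h$ and $h\le s$. So assume $\eta<1/2$, which makes $B$ larger than $2C$. Recall that $m\le n/B$.

*Step 1: setting the redundancy aside.* Let $P$ be the set of blocks $u$ with $\Pr[u\in U]\ge16/B$. Since $|U|\le m$, we have $|P|\le n/16$. Choose $Z\supseteq P$ to minimize

$$\Phi(Z)=K(y_Z)-(1-\eta)|Z|.$$

Writing down $y_P$ shows that $\Phi(Z)\le\Phi(P)\le\eta|P|+O(n/B)$. On the other hand, $x$ is determined by $y_Z$ and the contents of the other $S-|Z|$ blocks. This gives $\Phi(Z)\ge\eta|Z|-\varepsilon n-O(n/B)$. For large $C$, it follows that $|Z|\le n/8$.

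For any $V$ disjoint from $Z$, we have $\Phi(Z\cup V)\ge\Phi(Z)$, and hence

$$K(y_V\mid y_Z)\ge(1-\eta)|V|-O(1/B).\tag{2}$$

Next, order the data blocks at random and cut the order into $h$-tuples, leaving fewer than $h$ blocks over. Describe $y_Z$, then each tuple given $y_Z$, and then the remainder. Taking expectations gives

$$K(x)\le n/8+(n/h)\,\mathbb E\,K(x_{Q_0}\mid y_Z)+O(n/B).$$

As $B$ is large,

$$\mathbb E\,K(x_{Q_0}\mid y_Z)\ge h/2.\tag{3}$$

*Step 2: weighting the blocks that a tuple needs.* For each $j$, use fresh randomness to draw a set $V_j$ from the distribution of $U\setminus Z$ conditioned on the first tuple of the batch being equal to $Q_j$. The pairs $(Q_j,V_j)$ are then independent, and each is distributed as $(Q_0,U\setminus Z)$. For $u\in V_j$, define

$$\kappa_j(u)=K\big(y_u\mid x_{Q_j},\,y_Z,\,y_{V_j\cap[0,u)}\big),\qquad p_j(u)=\max\{0,\,1-\kappa_j(u)\}.$$

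The weight $p_j(u)$ lies in $[0,1]$ and depends only on $(Q_j,V_j)$ and $u$. We write $p_j(D)$ for the total weight of $D\subseteq V_j$.

Applying (1) once for each element of $V_j$ gives

$$\begin{aligned}K(x_{Q_j}\mid y_Z)+\sum_{u\in V_j}\kappa_j(u)&\le K(x_{Q_j},y_{V_j}\mid y_Z)+O\big((|V_j|+1)/B\big)\\&\le|V_j|+K(x_{Q_j}\mid y_{V_j},y_Z)+O\big((|V_j|+1)/B\big).\end{aligned}$$

The last complexity has the same expectation as $K(x_{Q_0}\mid y_{U\setminus Z},y_Z)$. That expectation is at most $\ell+O(\mu/B)$, since naming the indices in $U$ recovers $y_U$. With (3), we obtain

$$\mathbb E\,p_j(V_j)\ge h/2-\ell-O(\mu/B).$$

If the right side is less than $h/4$, the lemma follows. So assume that

$$\mathbb E\,p_j(V_j)\ge h/4.\tag{4}$$

*Step 3: $U$ contains nearly all of this weight.* Let $D=V_j\setminus U$ and $V=(U\setminus Z)\cup D$. Given $y_Z$, we describe $y_V$ as follows. Name the indices in $U$ and $V_j$. Write down the contents of $U\setminus Z$. Give a shortest description of $x_Q$ from $y_U$.

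Then treat the blocks $u\in D$ in increasing order. For each, give one flag bit, followed by either its contents or a description of length $\kappa_j(u)$, whichever is shorter. The condition in $\kappa_j(u)$ is available, since every smaller element of $V_j$ lies in $U$ or has already been treated. The total length is at most

$$|V|-p_j(D)+K(x_Q\mid y_U)+O\big((|U|+|V_j|+1)/B\big).$$

Comparing with (2), and using $\mathbb E|V|\le2\mu$, gives

$$\mathbb E\,p_j(V_j\setminus U)\le\ell+O(\eta\mu).\tag{5}$$

*Step 4: the weights collide.* For a cache set $i$, let $q_j(i)$ be the largest weight of a block of $V_j$ in that set, or zero if there is none. As $V_j$ has at most $a$ blocks in each set, $\sum_iq_j(i)\ge p_j(V_j)/a$.

Suppose that $\prod_jq_j(i)>0$, and for each $j$ pick a block attaining $q_j(i)$. If these $a+1$ blocks are distinct, then $U$ omits one of them, and its weight is at least the product. If they are not distinct, then set $i$ contains a block common to two of the $V_j$. Therefore

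$$\sum_{j}p_j(V_j\setminus U)+\sum_{j<j'}|V_j\cap V_{j'}|\ \ge\ \sum_i\prod_jq_j(i).\tag{6}$$

Since $P\subseteq Z$, we have

$$\mathbb E|V_j\cap V_{j'}|=\sum_{u\notin Z}\Pr[u\in U]^2\le16\mu/B.$$

With (5), the left side of (6) has expectation $O(\ell+\eta\mu)$. By independence, convexity and (4), the right side has expectation

$$\sum_i\big(\mathbb E\,q_0(i)\big)^{a+1}\ge s\Big(\frac h{4as}\Big)^{a+1}.$$

This proves the lemma. ∎

### 4.2 From running time to encodings

**Theorem 6.** *Let $a<k\le m$. Every emulator with redundancy $\varepsilon$ and slowdown $\sigma$ satisfies*

$$\rho^a=O\Big(\sigma\Big(\frac1L+\frac LB\Big)+\varepsilon\min\Big\{\sigma,\frac1\rho\Big\}\Big).$$

*This holds even for programs that only read, and for any set-up term.*

*Proof.* Let $h=\lfloor k/(a+1)\rfloor$, and let the input $x$ be uniformly random. The program runs in independent *epochs*. An epoch draws a random batch $Q$, viewed as a list $b_1,\dots,b_{(a+1)h}$, and then performs $L$ *rounds*. A round reads one word of each $b_i$ in turn, at an independent uniform offset. An epoch takes time at most $2kL$ on the ideal cache.

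*Fixing the state.* With enough epochs to absorb the set-up term, some epoch takes expected time at most $3\sigma kL$ in the emulator. Fix the earlier requests and the coins so that this remains true, and so that all of the finitely many possible executions halt. The emulator's behaviour in this epoch now has a finite description that does not depend on $x$. We condition all complexities on this description.

At least half of the inputs have expected time at most $6\sigma kL$ in the epoch, by Markov's inequality. Fewer than a quarter have descriptions shorter than $nBw-2$ bits. Fix an input $x$ of the first kind and not of the second. Its epoch has at most $6\sigma k$ expected misses.

Let $y$ be the contents of the emulator's memory at the start of the epoch. Add to the fixed condition the registers, the cache directory and the contents of the cached blocks at that time. These take $O(m)$ blocks, so $K(x)\ge n-O(m)$. Also $K(x\mid y)=O(1/B)$, since we can simulate a read of any word.

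*Choosing $U$.* Choose a round $t$ uniformly at random. Let $U$ consist of the blocks that are cached at the start of round $t$ but were not cached at the start of the epoch. Then $U$ has at most $a$ blocks in each set, and $\mathbb E|U|\le\mu$ for $\mu=\min\{m,6\sigma k\}$. Let $A$ consist of the blocks loaded during round $t$. Round $t$ has at most $6\sigma k/L$ expected misses, so $\mathbb E|A|\le6\sigma k/L$.

*Describing $x_Q$ from $y_U$.* First give $t$, the requests of the epoch, and the values returned by all of the emulator's memory reads in the epoch. This has expected cost $O(\sigma kL/B)$. Then give $y_A$, at expected cost $O(\sigma k/L+1/B)$.

A decoder can now replay the epoch up to the $i$th request of round $t$. It knows the registers and which blocks are cached. It also knows the current contents of those blocks: their initial contents come from the fixed condition, from $y_U$ or from $y_A$, and it has replayed all writes.

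From this state, the decoder simulates a read of each of the $B$ words of $b_i$ separately. If the simulation causes no miss, it returns the correct word. Otherwise we supply the word in the description.

The offset actually requested is uniform and independent of the state. So the expected fraction of $b_i$ that we supply equals the probability that the actual request causes a miss. Summed over $i$, the expected cost is at most $6\sigma k/L$.

Altogether, $\mathbb E\,K(x_Q\mid y_U)=O(\sigma k(1/L+L/B))$. Since $h=\Theta(k)$ and $h\le s$, Lemma 5 gives

$$k\rho^a=O\big(\sigma k(1/L+L/B)+(\varepsilon+1/B)\min\{m,\sigma k\}\big).$$

The term with $1/B$ is absorbed by $\sigma kL/B$. Dividing by $k$ completes the proof. ∎

**Remark.** The proof charges only for memory accesses and misses. It holds for any instruction set and any fixed assignment of blocks to sets. It does not assume that words are indivisible or that the encoding is linear.

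## 5 The usable capacity of a cache

**Theorem 7 (Capacity Theorem).** *Let $m\ge B$, $n\ge mB$ and $0\le\varepsilon\le1$, and put*

$$\delta=\min\{1,\ \varepsilon+1/L+L/B\}.$$

1. *For some $k=\Omega(m\delta^{1/a})$, there is an emulator with redundancy $\varepsilon$, slowdown $O(1)$ and set-up term $O(n(B+L))$.*
2. *Every emulator with redundancy $\varepsilon$ and slowdown $\sigma$, for an ideal cache of $k\le m$ frames, has $k=O(m(\sigma\delta)^{1/a})$.*

*Proof.* Part 2 is trivial if $\delta=1$. It also holds if $k\le a$, since $m\delta\ge1$. In the remaining cases it follows from Theorem 6.

For part 1, let $\delta_0=1/L+L/B$ and let $C$ be a large constant. Suppose first that $\varepsilon\le C\delta_0$. Apply Theorem 2 with $k=\lfloor cm\delta^{1/a}\rfloor$. Then $\rho^a=O(\delta_0)$ and $\delta_0\min\{L,B/L\}\le2$, so the slowdown is constant. If this value of $k$ is zero, take $k=1$ and run the program unchanged.

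Now suppose that $\varepsilon>C\delta_0$. Then $\delta\le2\varepsilon$ and

$$B\varepsilon>C\max\{L,B/L\}\ge C\sqrt B.$$

Take $\gamma=\lceil C_1/\varepsilon\rceil$, with a constant $C_1\ge2$ large enough that the redundancy in Theorem 3 is at most $\varepsilon$. Take $k=\lfloor c_1m\varepsilon^{1/a}\rfloor$, with a constant $c_1$ small enough that $\gamma\rho^a\le c$.

Since $m\ge B$, we have $k\ge\lfloor c_1B\varepsilon\rfloor$. If $C$ is large enough in terms of $C_1$ and $c_1$, then

$$k\ge\max\{L,B/L\}\ge\sqrt B\ge\gamma.$$

So Theorem 3 applies and gives constant slowdown. ∎

When the redundancy is small, we can also determine the slowdown itself. Here the assumption $m\ge B$ is not needed.

**Corollary 8.** *There is a constant $c>0$ such that, for $a<k\le cm$ and $\varepsilon\le c\rho^{a+1}$, the least slowdown of an emulator with redundancy $\varepsilon$ is*

$$\Theta\big(1+\rho^a\min\{L,\ B/L\}\big).$$

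*Proof.* The upper bound is Theorem 2. For small $c$, the term $\varepsilon/\rho$ in Theorem 6 accounts for at most half of $\rho^a$. Hence $\sigma(1/L+L/B)=\Omega(\rho^a)$, and $1/L+L/B\le2/\min\{L,B/L\}$. ∎

**Remark.** Take $k=\Theta(m)$, $\varepsilon=0$ and $\sqrt B\le L\le B$. The least slowdown is then $\Theta(B/L)$, which is what the bound $O(I+(L+B)T)$ of [14] provides. So that bound cannot be improved for general programs within its memory allowance. At $L=\sqrt B$ the slowdown is $\Theta(\sqrt B)$.

## 6 Conclusions

For a cache with $m\ge B$ frames and constant associativity, and data of at least $mB$ blocks, we have determined up to a constant factor how much of the cache can be used as an ideal cache at constant slowdown. Without spare memory, limited associativity can cost a factor polynomial in the block size. Parity blocks remove this cost, and they use an optimal amount of memory up to a constant factor.

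We have not determined the slowdown in every regime. When $\varepsilon$ lies between $\rho^{a+1}$ and $\rho^a$, Theorems 2 and 6 can leave a gap. We suspect that Corollary 8 holds for all $\varepsilon\le c\rho^a$, so that the slowdown changes abruptly at this threshold, but we have no proof. Our constructions also depend on a random layout, and we do not know the corresponding trade-off for deterministic emulators.

## A Bounding the collisions in a phase

We prove Lemma 4. Fix the requests of the phase, and reveal the position of each block when it is activated. Counting the workspace, there are at most $\Lambda=W+6k$ activations.

At least $s/2$ sets are usable, and each has the same number of positions. At most $6k\le n/2$ positions are ever revealed. So, whatever the past, the next data or parity block falls in a given set with probability at most $\beta=4/s$. Put

$$\lambda=\Lambda\beta=O(\rho),\qquad\theta=\max\{\lambda,\gamma\lambda^a\}.$$

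Note that $2k\beta\le\lambda$. By taking $c$ small, we may assume that $\theta\le1/128$ and $4\Lambda\lambda^a\le J\ln2$.

A *label* is either the name of a block or an activation number. A *pattern* is a family of lists of labels. It *occurs* if the labels denote distinct activated blocks, and the blocks on each list lie in one set.

**Claim.** *A fixed pattern with lists of lengths $j_1,j_2,\dots$ occurs with probability at most $\beta^{\sum(j_i-1)}$.*

Indeed, we know which label a block carries before its position is revealed. Each block other than the first activated on its list must fall in a set that is already known. This has conditional probability at most $\beta$. For a workspace block the probability is zero, since all earlier blocks are workspace blocks in other sets. This proves the claim.

*Part 1.* A missing block shares its set with $a$ other activated blocks. There are at most $\Lambda^a$ choices for their activation numbers. The probability is thus at most $\Lambda^a\beta^a=\lambda^a\le1/\gamma$.

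*Part 2.* Consider a tree of $F$, at any moment, with $v\ge2$ groups and $t$ sets. It has $v+t-1$ edges. Every set in it has degree at least two, so $1\le t\le v-1$. Each of its groups has an edge that is a requested block, namely the edge that caused the group to be opened.

We describe the tree by the following choices.

- Its shape, as a plane tree rooted at a group, with one such edge marked at each group. There are fewer than $2v$ edges, so this gives at most $16^v\cdot4^v=64^v$ choices.
- The names of the $v$ marked blocks, which also identify the groups. There are at most $(2k)^v$ choices.
- The names of the other $t-1$ edges within their groups. There are at most $\gamma^{t-1}$ choices.
- For each set, the activation numbers of its first $a-1$ blocks. There are at most $\Lambda^{(a-1)t}$ choices.

The description gives a pattern with one list for each set, consisting of its edges and its first $a-1$ blocks. By the claim, the pattern occurs with probability at most $\beta^{v-1+(a-1)t}$. For given $v$ and $t$, the sum of these bounds over all descriptions is at most

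$$64^v\,\frac{2k}\gamma\,\lambda^{v-1}(\gamma\lambda^{a-1})^t\ \le\ 64^v\,\frac{2k}\gamma\,\theta^{v-1}.\tag{7}$$

Multiplying by $v^2$ and summing over $t<v$ and $v\ge2$ gives $O(k/\gamma)$, as $\theta\le1/128$.

*Part 3.* We first count the blocks stashed because the phase has already had $J$ collisions. Let $X$ be the total number of collisions. A set with $j>a$ activated blocks contributes $j-a$ to $X$.

Give a set of $j>a$ activation numbers the value $2^{j-a}$, and give a family of disjoint such sets the product of their values. Then $2^X$ is the value of a family that occurs as a pattern. Summing over all families and using the claim,

$$\mathbb E\,2^X\le\exp\Big(\sum_{j>a}\Lambda^j\beta^{j-1}2^{j-a}\Big)\le\exp(4\Lambda\lambda^a)\le2^J.$$

Hence $\mathbb E\max\{0,X-J\}\le\mathbb E\,2^{X-J}\le1$.

It remains to count the collisions $z$ whose group is in the same tree as the group of the anchor $z'$. Suppose first that this tree is a single group. The group is not open, so $z$ and $z'$ are both requested blocks. There are at most $2k\gamma$ such pairs. Listing the pair with the first $a-1$ blocks of its set bounds the expected count by $2k\gamma\Lambda^{a-1}\beta^a\le\gamma\lambda^a\le1$.

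Otherwise the tree has $v\ge2$ groups, and we extend its description from part 2. There are two cases.

- If $z'$ is an edge, we name $z$ and append it to one of the lists. This multiplies (7) by at most $v^2\gamma\beta$.
- If $z'$ is not an edge, its set is outside the tree. We name $z$ and $z'$, and form a new list from them and the first $a-1$ blocks of that set. This multiplies (7) by at most $v^2\gamma^2\lambda^{a-1}\beta$.

Each extended description identifies $z$. For given $v$ and $t$, the expected count is therefore at most

$$64^v\theta^{v-1}v^2\cdot2k\beta\,(1+\gamma\lambda^{a-1})\le2\cdot64^v\theta^vv^2.$$

The sum over $t<v$ and $v\ge2$ is $O(1)$. This completes the proof of Lemma 4. ∎
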